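# Strong convergence for split variational inequalities with a covering transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a split variational inequality problem in Hilbert spaces whose unknown enters through a nonlinear transformation $\psi$. Zhu and Zhu proved strong convergence when $\psi$ is strongly monotone, and hence injective. We require only that $\psi$ be a $\tau$-covering map with closed graph on a complete metric space. Assume that the problem is solvable, the operators are continuous and pseudomonotone, and the viscosity map is $\rho$-Lipschitz with $\rho<\tau$. We construct an algorithm, using approximate nearby preimages under $\psi$, whose whole sequence converges to a solution of the viscosity selection problem. That solution need not be unique. For Lipschitz operators we obtain dimension-free polynomial residual bounds. The convergence theorem has a version for covering moduli satisfying a Dini condition, which is sharp among concave moduli.

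## 1. Introduction

A split problem asks for a point that solves one problem while its image solves another. Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H$ and $E$, and let $A:H\to E$ be bounded and linear. The basic example is to find $x\in C$ with $Ax\in Q$, which is the purpose of Byrne's CQ algorithm [4]. Censor, Gibali and Reich [5] replaced the two constraints by variational inequalities:
$$x\in VI(C,f)\quad\text{and}\quad Ax\in VI(Q,g),\tag{1}$$
where $VI(C,f)=\{x\in C:\langle f(x),y-x\rangle\ge0\ \forall y\in C\}$. Non-Lipschitz pseudomonotone versions are treated in [11].

Nonlinear transformations enter split problems in [15, 17]. Let $(X,d)$ be a complete metric space, and let $\psi:X\to C$, $f:X\to H$ and $g:Q\to E$. We seek $x\in X$ such that
$$\langle f(x),\psi(y)-\psi(x)\rangle\ge0\quad\forall y\in X,\qquad A\psi(x)\in VI(Q,g).\tag{2}$$
Denote the solution set by $\Gamma$. Given a viscosity map $h:X\to H$, the selection problem is to find
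$$q\in\Gamma\quad\text{with}\quad\langle h(q)-\psi(q),\psi(y)-\psi(q)\rangle\le0\quad\forall y\in\Gamma.\tag{3}$$

For $X=Q=C$, $E=H$ and $A=I$, Zhu and Zhu [17] use the iteration
$$\begin{aligned}z_n&=P_C[\varpi_nh(x_n)+(1-\varpi_n)(\psi(x_n)-\zeta_nf(x_n))],\\ \psi(x_{n+1})&=(1-\alpha_n)\psi(x_n)+\alpha_nu_n.\end{aligned}\tag{4}$$
Here $u_n$ comes from $z_n$ by a line-search projection step for $g$, with $u_n=z_n$ if $g=0$. Their Theorem 3.4 gives strong convergence to the solution of (3), for suitable parameters, when $\Gamma\neq\emptyset$ and:

- $\psi$ is weakly continuous, onto and $\tau$-strongly monotone;
- $f$ is $\varpi$-inverse strongly $\psi$-monotone;
- $g$ is pseudomonotone, Lipschitz and weakly sequentially continuous;
- $h$ is a $\rho$-contraction with $\rho<\tau<2\varpi$.

Such a $\psi$ is a change of variables with a Lipschitz inverse, so $x_n$ converges whenever $\psi(x_n)$ does. Without injectivity, the iterates can drift along the fibres of $\psi$. Since $h$ may vary along a fibre, the drift also moves the target of the iteration.

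Non-injective transformations have been studied in finite dimensions. Sakos et al. [12] consider smooth maps with uniformly surjective derivative and bound an averaged gap for monotone operators. For strongly monotone operators, [12] and [7] give rates for the images $\psi(x_n)$. Smith and Jalilzadeh [13] avoid invertibility through monotonicity-type conditions on a projection residual. To our knowledge, convergence of $x_n$ itself to a solution of (3) has not been proved for general covering maps, even with monotone Lipschitz operators.

We prove this convergence for a new algorithm (Theorem 3.4 and Corollary 3.6). The hypotheses of [17] are a special case. We need no monotonicity or injectivity of $\psi$, and no weak continuity of any map. It suffices that $f$ and $g$ be continuous and pseudomonotone. For Lipschitz operators, Theorem 3.5 adds dimension-free residual bounds. As in (4), preimages under $\psi$ must be available, but approximate ones are enough. A different algorithm is needed, because (4) with nearest preimages can be unbounded (Example 3.8).

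Several ingredients are classical. Successive nearby preimages come from the coincidence and fixed point iterations of Arutyunov [1] and Nadler [9]. They would solve (3) if the projection onto $\psi(\Gamma)$ were known. The anchored half-spaces are Haugazeau's; see [2, 3] and the recent paper [6]. The separating half-spaces are of projection-contraction type [14], and the use of dual solutions follows Ye and He [16]. Our contribution is to join these through a stack of earlier points, which are erased by a test that bounds the number of restarts from each point. The bookkeeping resembles finite-injury arguments in computability theory.

## 2. Preliminaries

We use the following notions.

- $\psi:X\to C$ is *$\tau$-covering*, where $\tau>0$, if for all $x\in X$ and $w\in C$ there is $x'\in X$ with $\psi(x')=w$ and $\tau d(x,x')\le\|w-\psi(x)\|$.
- $f$ is *$\psi$-pseudomonotone* if $\langle f(x),\psi(y)-\psi(x)\rangle\ge0$ implies $\langle f(y),\psi(y)-\psi(x)\rangle\ge0$. For $\psi=I$ this is pseudomonotonicity.
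- $f$ is *$\varpi$-inverse strongly $\psi$-monotone*, where $\varpi>0$, if $\langle f(x)-f(y),\psi(x)-\psi(y)\rangle\ge\varpi\|f(x)-f(y)\|^2$ for all $x,y$.

Write $P_K$ for the projection onto a nonempty closed convex set $K$, and put
$$W(z,w)=\{s:\langle z-w,s-w\rangle\le0\}.$$
Then $K\subset W(z,P_Kz)$, and
$$\|z-s\|^2\ge\|z-w\|^2+\|s-w\|^2\qquad\forall s\in W(z,w).\tag{5}$$
In particular, $\operatorname{dist}(z,W(z,w))=\|z-w\|$. We count the whole space as a half-space. The projection onto an intersection of two half-spaces has a closed form.

**Lemma 2.1** (cf. [8]). *For $p\in C$, $e\in H$ and $0<t\le1$,*
$$t\|p-P_C(p-e)\|\le\|p-P_C(p-te)\|\le t\|e\|.$$

*Proof.* Put $a=p-P_C(p-te)$ and $b=p-P_C(p-e)$. The projection inequalities $\langle a-te,a-b\rangle\le0$ and $\langle b-e,b-a\rangle\le0$ give $\langle a-tb,a-b\rangle\le0$. Hence $(\|a\|-t\|b\|)(\|a\|-\|b\|)\le0$, which yields the first bound. The second follows from nonexpansiveness. ∎

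The next lemma confines a squared distance to an interval whose length is of second order and whose position does not depend on $K$.

**Lemma 2.2.** *Let $\varepsilon\geq0$, and let $K\subset W(z,w)$ be nonempty, closed and convex, with $\operatorname{dist}(z,K)^2\le\|z-w\|^2+\varepsilon^2$. Then for every $z'\in H$,*
$$\|P_Kz'-w\|\le\varepsilon+\|z'-z\|,\tag{6}$$
$$0\le\operatorname{dist}(z',K)^2-\|z-w\|^2-2\langle z-w,z'-z\rangle\le(\varepsilon+\|z'-z\|)^2.\tag{7}$$

*Proof.* Put $p=P_Kz$ and $e=z'-z$. By (5), $\|p-w\|\le\varepsilon$, so (6) follows from nonexpansiveness. The upper bound in (7) follows from
$$\|z'-p\|^2=\|z-p\|^2+2\langle z-w,e\rangle+2\langle w-p,e\rangle+\|e\|^2.$$
For $s\in K$, convexity of the squared norm gives
$$\|z'-s\|^2\ge\|z-w\|^2+2\langle z-w,e\rangle+2\langle z-w,w-s\rangle.$$
The last term is nonnegative, which proves the lower bound. ∎

## 3. Main results

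Let $S$ be the set of all $s\in C$ such that $As\in Q$ and
$$\langle f(y),\psi(y)-s\rangle\ge0\quad\forall y\in X,\qquad\langle g(v),v-As\rangle\ge0\quad\forall v\in Q.$$
This dual solution set is closed and convex. Our standing assumptions are the following.

**(A1)** There are $\kappa\in[0,1)$ and a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ satisfying the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$, with the following property. For all $x\in X$, $w\in C$ and $\eta>0$, some $x'\in X$ satisfies
$$\|\psi(x')-w\|\le\eta,\quad d(x,x')\le\omega(\|w-\psi(x)\|),\quad\|h(x')-h(x)\|\le\kappa\|w-\psi(x)\|.$$
We call any such $x'$ an *$\eta$-lift of $w$ from $x$*.

**(A2)** The graph of $\psi$ is closed and $g$ is continuous. If $x_k\to x$ and $\psi(x_k)\to\psi(x)$, then $f(x_k)\to f(x)$ and $h(x_k)\to h(x)$.

**(A3)** $S\ne\emptyset$.

The Dini condition implies $\omega(0)=\omega(0+)=0$. The next two assumptions are used only where stated.

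**(A4)** $f$ is $\psi$-pseudomonotone and $g$ is pseudomonotone on $Q$.

**(A5)** $\omega(t)=t/\tau$, $g$ is $L$-Lipschitz, and $\|f(x)-f(y)\|\le L\big(d(x,y)+\|\psi(x)-\psi(y)\|\big)$ for all $x,y$.

Under (A4) we have $\psi(\Gamma)\subset S$, so (A3) follows from $\Gamma\ne\emptyset$.

For $x\in X$, put $p=\psi(x)$ and $c=P_QAp$, and define
$$r_f(x)=\|p-P_C(p-f(x))\|,\qquad r_g(c)=\|c-P_Q(c-g(c))\|,$$
$$r(x)=r_f(x)+\|Ap-c\|+r_g(c).$$
If $r(x)=0$, then $x\in\Gamma$.

We define a half-space $D_f(x)$ and a step $t_f$ as follows. If $r_f(x)=0$, put $D_f(x)=H$ and $t_f=1$. Otherwise try $t=1,\frac12,\frac14,\dots$. For each $t$, compute $v=P_C(p-tf(x))$ and a lift $y$ of $v$ from $x$ with tolerance $\|p-v\|^2/(6t\|f(x)\|)$. Stop at the first $t=t_f$ for which
$$t\|f(y)-f(x)\|\le\tfrac12\|p-v\|,\tag{8}$$
and put
$$D_f(x)=\{s\in H:\langle p-tf(x)-v,s-v\rangle+t\langle f(y),s-\psi(y)\rangle\le0\}.\tag{9}$$
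The same procedure in $E$, with $(Q,I,g,Q)$ in place of $(X,\psi,f,C)$ and with $y=v$, defines $D_g(c)$ and $t_g$. For $u\in H$, let $D(u,x)$ be one farthest from $u$ among the four sets
$$W(u,P_Cu),\qquad D_f(x),\qquad A^{-1}W(Ap,c),\qquad A^{-1}D_g(c).\tag{10}$$
Here $A^{-1}$ denotes the inverse image, which for a half-space needs only one application of $A^*$.

**Algorithm 3.1.** Choose $x_0\in X$, $\varepsilon>0$ and $\theta\in(0,1)$, and put $\varepsilon_j=\varepsilon\theta^j$. Set $a_0=x_0$, $W_0=D=H$, $m=0$ and $n=1$.

*Step 1.* Compute $z=h(a_m)$, $w=P_{W_m\cap D}z$ and an $\varepsilon_{m+1}$-lift $a$ of $P_Cw$ from $a_m$. Increase $m$ by one. Store the *record of level $m$*,
$$(z_m,w_m,a_m)=(z,w,a),\qquad W_m=W(z,w).$$
Put $x_n=a$, $u_n=w$ and $m_n=m$.

*Step 2.* Set $D=D(u_n,x_n)$.

*Step 3.* While $m\ge1$ and
$$\operatorname{dist}(z_m,W_m\cap D)^2>\|z_m-w_m\|^2+\varepsilon_m^2,\tag{11}$$
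replace $D$ by $W(z_m,P_{W_m\cap D}z_m)$, erase the record of level $m$, and decrease $m$ by one.

*Step 4.* Increase $n$ by one and go to Step 1.

**Proposition 3.2.** *Assume (A1)–(A3).*

*(i) The line searches terminate, $D(u,x)$ is a half-space containing $S$, and Algorithm 3.1 is well defined.*

*(ii) Suppose that*
$$\|\psi(x)-P_Cu\|\le\eta,\qquad\operatorname{dist}(u,D(u,x))\le\eta.\tag{12}$$
*Then $\|u-\psi(x)\|\le2\eta$ and*
$$t_fr_f(x)\le18\eta,\qquad\|A\psi(x)-c\|\le3\|A\|\eta,\qquad t_gr_g(c)\le36\|A\|\eta.$$

*(iii) If pairs $(u_k,x_k)$ satisfy (12) with $\eta_k\to0$, and $x_k\to q$, $\psi(x_k)\to\psi(q)$, then $q\in\Gamma$.*

*(iv) Under (A5), the number of trials in each search is bounded, and (12) implies $r(x)\le c_0\eta$. That bound and $c_0$ depend only on $L,\tau,\|A\|$.*

*Proof.* By Lemma 2.1, every trial satisfies
$$t\,r_f(x)\le\|p-v\|\le t\|f(x)\|,\qquad\|\psi(y)-p\|\le\tfrac76\|p-v\|.\tag{13}$$
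We first prove the following claim.

(∗) *If $x_k\to q$, $\psi(x_k)\to\psi(q)$, $r_f(q)>0$ and $t_k\to0$, then the trial $t_k$ at $x_k$ passes (8) for all large $k$.*

By (13) and (A1), the trial lifts satisfy $y_k\to q$ and $\psi(y_k)\to\psi(q)$. So $f(y_k)-f(x_k)\to0$ by (A2). On the other hand, $\|p_k-v_k\|/t_k\ge r_f(x_k)\to r_f(q)>0$. This proves (∗). The same claim holds for $g$.

(i) Termination follows from (∗) with a constant sequence $x_k$. For $s\in S$, both terms in (9) are nonpositive. Likewise $A(S)\subset D_g(c)$. Thus all four sets in (10) contain $S$, and being nonempty they are half-spaces. Since $K\subset W(z,P_Kz)$, induction shows that every $D$ and $W_m$ in the algorithm contains $S$. Hence all the projections exist.

(ii) Suppose $r_f(x)>0$. The affine function in (9) equals
$$\langle e,s-v\rangle+t\langle f(y),v-\psi(y)\rangle,\qquad e=p-v+t(f(y)-f(x)).$$
By (8) and (13),
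$$\langle e,p-v\rangle\ge\tfrac12\|p-v\|^2,\qquad\|e\|\le\tfrac32\|p-v\|,\qquad\|f(y)\|\le\tfrac32\|f(x)\|.$$
The tolerance of the lift then gives $t\|f(y)\|\|v-\psi(y)\|\le\frac14\|p-v\|^2$. So the affine function is at least $\frac14\|p-v\|^2$ at $s=p$, and
$$\operatorname{dist}(p,D_f(x))\ge\tfrac16t_fr_f(x).$$
This is trivial if $r_f(x)=0$. In the same way, $\operatorname{dist}(c,D_g(c))\ge\frac16t_gr_g(c)$.

Under (12), all sets in (10) lie within distance $\eta$ of $u$. The first gives $\|u-P_Cu\|\le\eta$, so $\|u-p\|\le2\eta$. All four therefore lie within distance $3\eta$ of $p$. Applying $A$ to the last two gives $\|Ap-c\|\le3\|A\|\eta$ and $\operatorname{dist}(c,D_g(c))\le6\|A\|\eta$. The stated bounds follow.

(iii) If $r_f(q)>0$, then (ii) forces the accepted steps to tend to zero. For large $k$, twice the accepted step was tried and rejected, contrary to (∗). So $r_f(q)=0$. By (ii), $P_QA\psi(x_k)\to A\psi(q)\in Q$, and the same argument gives $r_g(A\psi(q))=0$.

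(iv) By (13), $\|f(y)-f(x)\|\le L'\|p-v\|$ with $L'=L(1/\tau+7/6)$. Every trial with $2L't\le1$ is therefore accepted, both for $f$ and for $g$. Now apply (ii). ∎

**Remark 3.3.** (i) If $\psi$ is $\tau$-covering and $h$ is $\rho$-Lipschitz with $\rho<\tau$, then (A1) holds with $\omega(t)=t/\tau$ and $\kappa=\rho/\tau$.

(ii) The hypotheses of [17, Theorem 3.4] imply (A1)–(A5). Strong monotonicity gives $\|\psi(x)-\psi(y)\|\ge\tau\|x-y\|$, so the surjection $\psi$ is $\tau$-covering. Weak continuity makes its graph closed. The condition on $f$ gives $\psi$-pseudomonotonicity and $\varpi\|f(x)-f(y)\|\le\|\psi(x)-\psi(y)\|$.

(iii) A covering map need not admit any local change of variables. On the real Hilbert space $\ell^2(\mathbb C)$, let $\psi$ act on each coordinate by $re^{i\phi}\mapsto re^{2i\phi}$. This map is 2-Lipschitz, and halving angle differences shows that it is 1-covering. Every open ball contains a loop on which one coordinate circles $0$. Hence $\psi$ has no continuous right inverse on any ball.

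(iv) Lifts can be explicit. Let $X$ be a Hilbert space, $C=H$, and let $\psi'$ be $M$-Lipschitz with $\|\psi'(x)^*v\|\ge\sigma\|v\|$ for all $x,v$. Let $h$ be $\rho$-Lipschitz, where $\rho<\tau<\sigma$. With $e=w-\psi(x)\neq0$, take the damped Gauss–Newton step
$$x\mapsto x+\gamma\psi'(x)^\dagger e,\qquad\gamma=\min\{1,\,2\sigma(\sigma-\tau)/(M\|e\|)\}.$$
By Taylor's formula it lowers $\|e\|$ by at least $\gamma\tau\|e\|/\sigma$, which is at least $\tau$ times the length of the step. Finitely many steps therefore produce an $\eta$-lift with $\omega(t)=t/\tau$.

Put
$$R=\|h(x_0)-\psi(x_0)\|+\operatorname{dist}(h(x_0),S),\qquad b_1=R,\qquad b_{j+1}=\kappa b_j+2\varepsilon_j.$$

**Theorem 3.4.** *Assume (A1)–(A3). For every choice of lifts, the sequence $\{x_n\}$ of Algorithm 3.1 converges in $X$ to a point $q\in\Gamma$. Both $\psi(x_n)$ and $u_n$ converge strongly to $\psi(q)$, and*
$$\langle h(q)-\psi(q),s-\psi(q)\rangle\le0\qquad\forall s\in S.\tag{14}$$
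*Moreover, $d(x_n,x_0)\le\sum_j\omega(b_j)<\infty$ for all $n$. If (A4) also holds, then $q$ solves (3).*

*Proof.* Regard $a_0$ as a record of level $0$. Call a record of level $j+1$ a *child* of the record of level $j$ that is stored when it is created. The records form a tree, with one new vertex per iteration.

*Distances in the tree.* We show that every record of level $j\ge1$ satisfies
$$\|P_Cw_j-\psi(a_{j-1})\|\le b_j.\tag{15}$$
By (A1) and $z_j=h(a_{j-1})$, this implies
$$d(a_j,a_{j-1})\le\omega(b_j),\qquad\|h(a_j)-z_j\|\le\kappa b_j.\tag{16}$$
For $j=1$, the point $w_1$ is the projection of $h(x_0)$ onto a set containing $S$. So $\|w_1-\psi(x_0)\|\le R$, and (15) follows.

Suppose (15) holds for a record of level $j\geq1$. Whenever one of its children is created, (11) is false for $m=j$ and the current $D$. Lemma 2.2 therefore applies with
$$K=W_j\cap D,\qquad z=z_j,\qquad w=w_j,\qquad z'=h(a_j),\tag{17}$$
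and tolerance $\varepsilon_j$. It gives
$$\|w_{j+1}-w_j\|\le\varepsilon_j+\kappa b_j.\tag{18}$$
Since $\|P_Cw_j-\psi(a_j)\|\le\varepsilon_j$, we obtain (15) for the child.

Fix $\lambda$ with $\max\{\kappa,\theta\}<\lambda<1$. Then $b_j\le c_1\lambda^j$ for some $c_1>0$, and
$$\omega(c_1\lambda^j)\ln(1/\lambda)\le\int_{c_1\lambda^j}^{c_1\lambda^{j-1}}\frac{\omega(t)}t\,dt.$$
Thus $\sum b_j$ and $\sum\omega(b_j)$ converge. The bound on $d(x_n,x_0)$ follows from (16).

*Number of children.* Fix a record of level $j\ge0$. All its children have the same first component $z'=h(a_j)$. Let $w'$ and $w''$ be the second components of two consecutive children. The later child is created immediately after the earlier one is erased. By (11), the half-space $D$ produced by that erasure satisfies
$$\|z'-w''\|^2\ge\operatorname{dist}(z',D)^2>\|z'-w'\|^2+\varepsilon_{j+1}^2.$$
For $j=0$, the numbers $\|z'-w'\|^2$ lie in $[0,R^2]$. For $j\ge1$, (7), (16) and (17) place them in a single interval of length $(\varepsilon_j+\kappa b_j)^2$. So the record has at most $N_j$ children, where
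$$N_0=1+\frac{R^2}{\varepsilon_1^2},\qquad N_j=1+\frac{(\varepsilon_j+\kappa b_j)^2}{\varepsilon_{j+1}^2}\quad(j\ge1).$$
Consequently,
$$T_j:=\#\{n:m_n\le j\}\le\sum_{i=1}^jN_0N_1\cdots N_{i-1}<\infty,\tag{19}$$
and $m_n\to\infty$.

*Convergence.* Let $j\ge1$ and $1\le n<n'$, and suppose that $m_k>j$ for all $n<k\le n'$. Then the same record of level $j$ is stored when $x_n$ and $x_{n'}$ are defined. By (16) and (18),
$$d(x_n,x_{n'})\le2\sum_{i>j}\omega(b_i),\qquad\|u_n-u_{n'}\|\le2\sum_{i>j}b_i.\tag{20}$$
Both sequences are therefore Cauchy, say $x_n\to q$ and $u_n\to\bar u$. Since $\|\psi(x_n)-P_Cu_n\|\le\varepsilon_{m_n}\to0$ and the graph is closed, $\psi(x_n)\to P_C\bar u=\psi(q)$.

*The limit.* Call iteration $n$ *quiet* if it erases no record, that is, if $m_{n+1}=m_n+1$. There are infinitely many quiet iterations because $m_n\to\infty$. At each of them, (6) with $z'=z=z_{m_n}$ gives
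$$\operatorname{dist}(u_n,D(u_n,x_n))\le\varepsilon_{m_n}.$$
So (12) holds with $\eta=\varepsilon_{m_n}$. Proposition 3.2(ii) and (iii) give $\bar u=\psi(q)$ and $q\in\Gamma$.

Let $z^n$ be the first component of the record created at iteration $n$. By (16) and (A2), $z^n\to h(q)$. Since $S\subset W(z^n,u_n)$, passing to the limit yields (14). Under (A4) we have $\psi(\Gamma)\subset S$, so (14) implies (3). ∎

We next make the theorem quantitative. A lift is counted as one operation. For $0<\kappa<\theta$, put
$$B=1+\Big(\frac{\theta+\kappa}{\theta(\theta-\kappa)}\Big)^2,\qquad\nu=\frac{\ln B}{\ln(1/\theta)}.$$
For $\kappa=0$, put $\nu=2$. With $\theta=\sqrt\kappa$ we have $\nu\to2$ as $\kappa\to0$. We do not claim that $\nu$ is optimal.

**Theorem 3.5.** *Assume (A1)–(A3) with $\omega(t)=t/\tau$, and choose $\theta\in(\kappa,1)$. Let $0<\delta\le1$. The constants in the $O$-terms depend only on $R,\varepsilon,\theta,\kappa,\tau$, and in (ii) also on $L,\|A\|$.*

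*(i) If $1\le n_1<n_1'\le\dots\le n_k<n_k'$ and $d(x_{n_i},x_{n_i'})>\delta$ for every $i$, then $k=O(\delta^{-\nu})$.*

*(ii) Under (A5), some $n=O(\delta^{-\nu})$ satisfies $r(x_n)\le\delta$ and*
$$\langle h(x_n)-\psi(x_n),s-\psi(x_n)\rangle\le\delta(1+\|s-\psi(x_n)\|)\qquad\forall s\in S.$$
*Up to that iteration, $O(1+\ln(1/\delta))$ records are stored at any time. Each iteration uses $O(1)$ evaluations, projections and lifts.*

*(iii) Assume (A4) and (A5). Given $n$, put $v_0=u_n$. For $0\le i<n$, let $y_i$ be a $(1/n)$-lift of $P_Cv_i$ from $x_n$, and let $v_{i+1}=P_{D(v_i,y_i)}v_i$. Let $\hat x_n$ be a $y_i$ for which $\|v_{i+1}-v_i\|$ is smallest. Then $\hat x_n\to q$ and $r(\hat x_n)=o(n^{-1/2})$.*

*Proof.* Induction gives
$$b_j\le R\kappa^{j-1}+\frac{2\varepsilon_j}{\theta-\kappa}=O(\theta^j),$$
with $0^0=1$. If $\kappa>0$, it follows that $N_j\le B+O((\kappa/\theta)^j)$. The errors are summable, so (19) gives $T_j=O(B^j)$, that is,
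$$T_j=O(\theta^{-\nu j}).\tag{21}$$

If $\kappa=0$, all first components equal $z=h(x_0)$. Consider $\operatorname{dist}(z,W_m\cap D)^2$ after Step 2 and after each erasure. This quantity is at most $R^2$. It never decreases, because replacing a set $K$ by $W(z,P_Kz)$ preserves its distance from $z$. By (11), it grows by more than $\varepsilon_j^2$ between the creation and the erasure of a record of level $j$. There are thus at most $1+R^2/\varepsilon_j^2$ records of level $j$, and (21) holds with $\nu=2$.

(i) Choose $j\ge1$ with $2\sum_{i>j}b_i/\tau\le\delta$ and $\theta^{-j}=O(1/\delta)$. By (20), each of the disjoint intervals $(n_i,n_i']$ contains an index $l$ with $m_l\le j$. Hence $k\le T_j$.

(ii) For $j\ge1$, let $n$ be the first index with $m_{n+1}=j+1$. Then $m_1,\dots,m_n\le j$, so $n\le T_j$. This iteration is quiet and $m_n=j$. With $p=\psi(x_n)$, Proposition 3.2 gives $r(x_n)\le c_0\varepsilon_j$ and $\|u_n-p\|\le2\varepsilon_j$. From $S\subset W(z^n,u_n)$ and (16), every $s\in S$ satisfies
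$$\langle h(x_n)-p,s-p\rangle\le2\varepsilon_j\|z^n-u_n\|+(\kappa b_j+2\varepsilon_j)\|s-p\|.$$
Also $\|z^n-u_n\|\le\operatorname{dist}(z^n,S)\le R+\kappa\sum_ib_i$. All error coefficients are thus $O(\theta^j)$. They are at most $\delta$ for some $j$ with $\theta^{-j}=O(1/\delta)$. Now use (21) and Proposition 3.2(iv).

(iii) Since $\psi(q)\in S$,
$$\|v_{i+1}-\psi(q)\|^2+\|v_{i+1}-v_i\|^2\le\|v_i-\psi(q)\|^2.$$
Put $e_n=\|u_n-\psi(q)\|$, which tends to $0$. Then $\tau d(\hat x_n,x_n)\le e_n+\|\psi(x_n)-\psi(q)\|\to0$. The selected pair $(v_i,y_i)$ satisfies (12) with $\eta=e_n/\sqrt n+1/n$. Proposition 3.2(iv) completes the proof. ∎

Remark 3.3(i) and summation of the recursion for $b_j$ give the following case of Theorem 3.4.

**Corollary 3.6.** *Let $\psi$ be $\tau$-covering with closed graph, and let $h$ be $\rho$-Lipschitz with $\rho<\tau$. Let $f$ and $g$ be continuous and satisfy (A4), and let $\Gamma\ne\emptyset$. Then Algorithm 3.1, with lifts as in Remark 3.3(i), converges to a solution of (3), and*
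$$d(x_n,x_0)\le\frac{R+2\varepsilon\theta/(1-\theta)}{\tau-\rho}\qquad\forall n.$$

Non-injective transformations also allow set-valued viscosity maps in the classical problem (1).

**Corollary 3.7.** *Let the operators in (1) be continuous and pseudomonotone, with solution set $\Omega\ne\emptyset$. Let $F:C\to2^H$ have nonempty closed values and be $\rho$-Lipschitz for the Hausdorff distance, with $\rho<1$. Then Algorithm 3.1, applied on the graph of $F$, converges strongly to a pair $(w^*,z^*)$ with $z^*\in F(w^*)$ and $w^*=P_\Omega z^*$.*

*Proof.* The graph $X$ of $F$ is closed, hence complete in the maximum metric. Put $\psi(w,z)=w$ and $h(w,z)=z$, and use the operator $f\circ\psi$. Then (A1) holds with $\omega(t)=t$ and any $\kappa\in(\rho,1)$, and (A2)–(A4) are immediate. Since $\psi(\Gamma)=\Omega$, the claim is (3). ∎

The remaining statements show why the algorithm and its hypotheses take this form.

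**Example 3.8** (iteration (4) can be unbounded). Let $X=\mathbb R^2$, $H=E=C=Q=\mathbb R$ and $A=I$. Put
$$\psi(\xi,\beta)=\beta\mu(\xi),\qquad\mu(\xi)=2+\tanh\xi,\qquad f=\psi,\quad g=0,\quad h\equiv1.$$
Varying $\beta$ alone shows that $\psi$ is 1-covering, so Corollary 3.6 applies. In (4), take $\zeta_n=1$, $\alpha_n=\frac12$ and $\varpi_n=(2+(-1)^n)/(4\sqrt{n+1})$. These satisfy the parameter conditions of [17]. Let $x_{n+1}=(\xi_{n+1},\beta_{n+1})$ be a preimage nearest to $x_n$. We show that $\{x_n\}$ is unbounded for every $x_0$.

Write $\Delta$ for the forward difference. The values $w_n=\psi(x_n)$ satisfy $2w_{n+1}=w_n+\varpi_n$. Hence $w_n\to0$ and $\beta_n\to0$. Since $\Delta\varpi_n=2\Delta w_{n+1}-\Delta w_n$, we also have $\sum(\Delta w_n)^2=\infty$. Let $G$ be a primitive of $\mu/\mu'>0$. The Lagrange condition for a nearest point reads
$$G'(\xi_{n+1})\Delta\xi_n=\beta_{n+1}\Delta\beta_n.$$
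Suppose $\{\xi_n\}$ is bounded. Then $|\Delta\xi_n|\le o(1)|\Delta\beta_n|$, so $|\Delta w_n|=O(|\Delta\beta_n|)$ and $\sum(\Delta\beta_n)^2=\infty$. By Taylor's formula,
$$G(\xi_{n+1})-G(\xi_n)=\tfrac12(\beta_{n+1}^2-\beta_n^2)+\big(\tfrac12+o(1)\big)(\Delta\beta_n)^2.$$
Thus $G(\xi_n)\to\infty$, a contradiction.

The value $\kappa=1$ cannot be allowed: on $\mathbb R$, with $\psi=I$, $f=g=0$ and $h(x)=x+1$, problem (3) has no solution. The Dini condition is also exact.

**Proposition 3.9.** *Let $0<\kappa<1$. Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(t)\,dt/t=\infty$. There are data satisfying all other requirements of (A1)–(A4) for which (3) has no solution.*

*Proof.* Put $\sigma(t)=\kappa\int_t^1\omega(u)\,du/u$ for $t>0$, and
$$X=\{(w,t,s)\in\mathbb R^3:t\ne0,\ s\ge\sigma(|t|)\}.$$
This set is closed because $\sigma(0+)=\infty$. Since $\omega$ is subadditive and positive on $(0,\infty)$,
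$$d=\max\{\omega(|w-w'|),\ \omega(|t-t'|/2),\ |s-s'|\}$$
is a complete metric on $X$ inducing the usual topology. Take $H=E=C=Q=\mathbb R$, $A=I$, $f=g=0$, $\psi=w$ and $h=w+t$.

To lift $w+\delta$ from $(w,t,s)$, where $\delta\ne0$, put $s'=s+\omega(|\delta|)$ and $t'=t-\delta\pm\kappa|\delta|$. Choose the sign so that $|t'|=|t-\delta|+\kappa|\delta|$. Then $|t'|\ge\kappa|\delta|$ and $|t|-|t'|\le|\delta|$. Since $\omega(u)/u$ is nonincreasing,
$$\sigma(|t'|)-\sigma(|t|)\le\kappa|\delta|\,\frac{\omega(\kappa|\delta|)}{\kappa|\delta|}\le\omega(|\delta|).$$
So $(w+\delta,t',s')\in X$. Its distance from $(w,t,s)$ is $\omega(|\delta|)$, and $h$ changes by $\kappa|\delta|$ in absolute value. It is therefore a lift. Finally, $\psi(\Gamma)=\mathbb R$, so (3) would require $h(q)=\psi(q)$, that is, $t=0$. ∎

In the last statement, $E=C=Q=H$, $A=I$, $f=0$ and $h$ is constant. A *method* is a deterministic rule that at step $n$ chooses $y_n$, reads $g(y_n)$ and outputs $x_n$. It *succeeds* if $x_n$ converges to a solution of (3) whenever $g$ is the 1-Lipschitz gradient of a convex function and has a zero.

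**Proposition 3.10.** *(i) Surjectivity cannot replace covering. For $X=H=\mathbb R^3$, $h\equiv(0,4,0)$ and the monotone Lipschitz surjection*
$$\psi(\xi_1,\xi_2,\xi_3)=(\xi_1-P_{[-1,1]}\xi_1,\ \xi_2,\ \xi_3),$$
*no method succeeds.*

*(ii) Lifting only from the latest iterate is not enough. Let $H=\ell^2\times\mathbb R$, let $X=H\times\mathbb R$ have the maximum metric, and let $\psi(w,s)=w$ and $h=0$. The rule $(w,s)\mapsto(w',s+\|w'-w\|)$ gives a nearest preimage of $w'$. No method that obtains each $x_{n+1}$ from $x_n$ by this rule succeeds.*

*Proof.* We use a resisting oracle in the manner of [10]. Write $H=H_0\times\mathbb R$. Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $H_0$ with a common point, and let $U_k\subset X$ be open. Start with $k=0$, $I_0=[0,1]$ and $\phi_0=0$.

Given $y_n$, choose a nondegenerate closed interval $I_n\subset I_{n-1}$ that omits the last coordinate of $y_n$. Put
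$$Z_n=K_k\times I_n,\qquad\phi_n=\max\{\phi_{n-1},\ \eta_n\operatorname{dist}(\cdot,Z_n)^2\},\qquad p_n=\operatorname{prox}_{\phi_n}y_n.$$
Here $\eta_n\in(0,1]$ is so small that $\phi_n(p_i)=\phi_{n-1}(p_i)$ for $i<n$. Answer $y_n-p_n$, and increase $k$ by one if $x_n\in U_k$.

Since $0\le\phi_n\le\operatorname{dist}(\cdot,Z_n)^2$, we have $\partial\phi_n=\{0\}$ on $Z_n$. As $y_n\notin Z_n$, it follows that $p_n\notin Z_n$ and $\phi_n(p_n)>0$. This makes the later choices of $\eta_n$ possible.

The function $\phi=\sup\phi_n$ is convex, finite and lower semicontinuous, with zero set $Z=\bigcap Z_n\ne\emptyset$. The gradient $g=I-\operatorname{prox}_\phi$ of its Moreau envelope is 1-Lipschitz with zero set $Z$. It reproduces all the answers, because $\phi\ge\phi_n$ with equality at $p_n$. For this $g$, problem (3) reads $\psi(q)=P_Zh$.

Suppose $U_k$ contains all solutions of (3) whenever $Z$ is the product of $K_k$ and an interval. Then a successful method cannot leave the index $k$ eventually constant, so its outputs visit $U_0,U_1,\dots$ in order.

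For (i), take $K_k=\{(\xi,\beta):|\xi|\le1,\ 0\le\beta\le3^{-k}(2+(-1)^k\xi)\}$. The projection of $(0,4)$ onto $K_k$ has $(-1)^k\xi>0$. So we may take $U_k=\{(-1)^k\xi_1>1\}$, and the outputs diverge.

For (ii), take $K_k=\{\xi\in\ell^2:\xi_i=1/i\text{ for }1\le i\le k\}$. Let $U_k$ consist of the points whose $\ell^2$-component is at distance less than $2^{-k}$ from $(1,\frac12,\dots,\frac1k,0,\dots)$. Visiting these sets in order forces $\sum\|\psi(x_{n+1})-\psi(x_n)\|=\infty$. The last coordinate of $x_n$ therefore tends to infinity. ∎

By Theorem 3.4, Algorithm 3.1 does converge in the setting of (ii), with the same rule for lifts.
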